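# Identifiability in Gaussian LTI Systems from a Single Time Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Rajendran, Reizinger, Brendel and Ravikumar that sufficiently varied control variances identify the Markov parameters of a Gaussian Linear Time-Invariant (LTI) system up to permutation and scaling. Subtracting the covariances of two output windows, one time step apart, cancels the noise and every control input but the first. A few lines of linear algebra then finish the argument. No densities, derivatives or deconvolution are needed. The proof allows unknown variances, and for known variances it leaves only signs undetermined. The original proof uses an invertibility condition that its statement omits. We weaken this condition and show by example that the statement is false if it is dropped altogether.

**Keywords:** LTI systems, identifiability, Markov parameters, interventions, Independent Component Analysis

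## 1 Introduction

LTI systems are the basic model of control theory, and learning their parameters is a classical problem (Ho and Kalman, 1966). When inputs and outputs are both recorded, their cross-covariances reveal the impulse response. When only the outputs are recorded, the problem is closer to Independent Component Analysis (ICA), since the inputs become hidden sources.

Rajendran et al. (2024) brought the two viewpoints together. An experimenter runs the system in several environments and chooses the variances of the Gaussian controls in each. Their main theorem says that a rank condition on these choices makes the Markov parameters identifiable. Their proof, the only one we know of, works with the log-odds of output densities, one time step at a time.

We look at the whole trajectory at once. Time invariance then reduces the question to one about a single matrix. We make three contributions:

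- We prove the theorem in two elementary steps (§3.3). The proof is complete as given there and invokes no other result.
- We strengthen the conclusion. One permutation and one scaling serve all time steps, even if the variances are unknown. If they are known, as in the original setting, only signs remain.
- We examine the invertibility condition in the original proof. We need only a weaker one (§3.2). The statement is false without any such condition, although almost every choice of variances makes it unnecessary (§3.5).

## 2 Background

**LTI systems.** We use the model in §3.2 of Rajendran et al. (2024), where process noise is treated as part of the control.

**Definition 1 (LTI system).** A system with state $x_t\in\mathbb R^{d_x}$, control $u_t\in\mathbb R^{d_u}$, output $y_t\in\mathbb R^{d_y}$ and observation noise $\varepsilon_t$ evolves as
$$x_0=0,\qquad x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t+\varepsilon_t. \tag{1}$$

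We write $y_{s:t}$ for the column vector that stacks $y_s,\dots,y_t$.

**Definition 2 (Markov parameters).** Fix a horizon $T\ge1$ and let $G_t=CA^{t-1}B$. The Markov parameter matrix is $G=[I,G_1,\dots,G_T]$. We stack its unknown blocks vertically:
$$M=\begin{bmatrix}G_1\\ \vdots\\ G_T\end{bmatrix}\in\mathbb R^{Td_y\times d_u}.$$

**Identifiability.** A *scaled permutation* is the product of a permutation matrix and an invertible diagonal matrix. We call $G$ *identifiable up to permutations and diagonal scaling* if every system with the same output distributions has Markov parameters $\tilde G_t=G_tH$ for $1\le t\le T$, with one scaled permutation $H$. Equivalently, $\tilde M=MH$.

## 3 Main Results

### 3.1 Intuition

The system is at rest at time $0$. If the first control $u_0$ were zero, it would still be at rest at time $1$, and we would see the same experiment one step later. So the windows $y_{1:T}$ and $y_{0:T-1}$ differ in distribution only through the response to $u_0$, which is $Mu_0$. Subtracting their covariances leaves the covariance of $Mu_0$. This is a static mixture of independent sources, and its mixing matrix contains all the Markov parameters.

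### 3.2 Setting

In each environment $e\in E=\{0,\dots,|E|-1\}$ we observe the trajectory $y^e_{0:T}$ of (1).[^1] The matrices $A,B,C$ are common to all environments. The controls and noise terms are unobserved and mutually independent, with
$$u_t^e\sim\mathcal N(0,\Sigma_e),\qquad \Sigma_e=\operatorname{diag}\big((\sigma^e_1)^2,\dots,(\sigma^e_{d_u})^2\big),\qquad \sigma_i^e>0.$$
The noise is Gaussian and identically distributed over time. Its covariance may be unknown, singular, and different in each environment.

[^1]: Observing $y_0=\varepsilon_0$ is what lets the noise law be unknown. If the systems being compared share their noise law, as the deconvolution in the original proof presupposes, then $y_{1:T}$ suffices, because $y_0$ is independent of it.

The first assumption is that of Rajendran et al. (2024).

**Assumption 1 (Environment variability).** The matrix $\Delta\in\mathbb R^{|E|\times d_u}$ with entries $\Delta_{e,i}=(\sigma_i^e)^{-2}-(\sigma_i^0)^{-2}$ has rank $d_u$.

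Their proof (Appx. B.1 there) also takes every partial sum $S_t=G_1+\dots+G_t$ to be invertible. We ask for less.

**Assumption 2 (Injectivity).** The matrix $M$ has rank $d_u$.

Since $Mv=0$ implies $S_tv=0$, a single invertible $S_t$ is enough for Assumption 2. It therefore holds for every system that the original proof addresses. It also holds for every observable system with injective $B$ once $T\ge d_x$, whatever the number of outputs. Indeed, the first $d_x$ blocks of $M$ form the observability matrix times $B$.

The original theorem further assumes stability, controllability and observability. We need none of these.

### 3.3 Main identifiability result

**Theorem 1 (Identifiability of the Markov parameters).** *Under Assumptions 1 and 2, $G$ is identifiable up to permutations and diagonal scaling.*

*More precisely, consider any second system as in §3.2, with $d_u$ controls and positive diagonal control covariances $\tilde\Sigma_e$, that has the same trajectory distribution in every environment. Then $\tilde M=MH$ for a scaled permutation $H$. If $\tilde\Sigma_e=\Sigma_e$ for all $e$, then $H$ is diagonal with diagonal entries $\pm1$.*

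**Proof.** *Step 1: shift time.* Fix an environment $e$. Let $y'$ be the output obtained by replacing $u_0$ with $0$ and keeping all other controls and noise terms. The state at time $t\ge1$ changes by $A^{t-1}Bu_0$, so
$$y_{1:T}=Mu_0+y'_{1:T}.$$
The modified system is at rest at time $1$. Hence $y'_{1:T}$ is the same function of $(u_t,\varepsilon_t)_{t\ge1}$ as $y_{0:T-1}$ is of $(u_t,\varepsilon_t)_{t\ge0}$. It is thus independent of $u_0$ and distributed as $y_{0:T-1}$, which gives
$$K_e:=\operatorname{Cov}(y^e_{1:T})-\operatorname{Cov}(y^e_{0:T-1})=M\Sigma_eM^\top. \tag{2}$$

*Step 2: compare the systems.* By (2), $M\Sigma_eM^\top=\tilde M\tilde\Sigma_e\tilde M^\top$ for all $e$. Since $\Sigma_e$ and $\tilde\Sigma_e$ are positive definite, the two sides have the column spaces of $M$ and $\tilde M$, respectively. By Assumption 2, $\tilde M=MH$ with $H$ invertible. Cancelling $M$ gives $\Sigma_e=H\tilde\Sigma_eH^\top$, that is,
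$$H^\top\Sigma_e^{-1}H=\tilde\Sigma_e^{-1}\qquad\text{for all }e. \tag{3}$$

The rows of $\Delta$ are the diagonals of $\Sigma_e^{-1}-\Sigma_0^{-1}$, so by Assumption 1 the $\Sigma_e^{-1}$ span all diagonal matrices. By (3) and linearity, $H^\top DH$ is diagonal for every diagonal $D$.

Take $D=D_i$, whose only nonzero entry is a $1$ in position $(i,i)$. Then $H^\top D_iH=h_ih_i^\top$, where $h_i^\top$ is row $i$ of $H$. This matrix is diagonal, so $h_i$ has at most one nonzero entry. As $H$ is invertible, it is a scaled permutation.

If $\tilde\Sigma_e=\Sigma_e$ for all $e$, the same linearity gives $h_ih_i^\top=D_i$. So $h_i$ is the $i$-th coordinate vector up to sign. ∎

The proof uses only covariances. It applies unchanged to non-Gaussian controls and noise with finite second moments. It also covers nonzero means and deterministic initial states, which do not affect covariances.

The remaining signs cannot be identified in the setting of §3.2. Negating a column of $B$ leaves the law of $Bu_t$ unchanged.

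The two corollaries of Rajendran et al. (2024) now follow by the realization argument of Ho and Kalman (1966), which we write out in Appx. A.1.

**Corollary 1 (System matrices and transfer function).** *In Theorem 1, let both systems have state dimension $d_x$. Suppose that the block Hankel matrix $[G_{i+j-1}]_{i\le T_1,\,j\le T_2}$ has rank $d_x$ for some $T_1,T_2\ge1$ with $T_1+T_2\le T$. Then, for an invertible $P$,*
$$\tilde A=PAP^{-1},\qquad \tilde B=PBH,\qquad \tilde C=CP^{-1}.$$
*In particular, $\tilde C(zI-\tilde A)^{-1}\tilde B=C(zI-A)^{-1}BH$.*

### 3.4 Learning method

For known variances, (2) also yields $M$ in closed form from the population covariances. Write $X^+$ for the Moore–Penrose pseudoinverse of $X$.

**Lemma 1 (Recovery formula).** *Under Assumptions 1 and 2, let $L$ be a left inverse of $\Delta$, and let $w_i^\top$ be row $i$ of $W=M^+$. Then*
$$w_iw_i^\top=\sum_{e\in E}L_{i,e}\,(K_e^+-K_0^+).$$

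See Appx. A.2 for the proof. Factoring these rank-one matrices gives the rows of $W$ up to sign, and hence the columns of $M=W^+$ up to sign.

### 3.5 The role of injectivity

The printed statement of Rajendran et al. (2024) does not list the invertibility that its proof uses. Read with no such condition, it is false, even when all dimensions agree.

**Proposition 1 (Assumption 2 cannot be dropped).** *There are two stable, controllable and observable systems with $d_x=d_u=d_y=3$, and four environments satisfying Assumption 1, with the following properties. The systems have the same control variances and the same output law in each environment. For no $T\ge1$ are their Markov parameter matrices related by permutations and invertible diagonal scalings.*

The construction is in Appx. A.3. It relies on a linear relation among the variances, which a rank condition on their reciprocals does not exclude. For known variances, such relations are the only obstacle.

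**Proposition 2 (No condition on the system).** *Suppose that the matrix $V$ with entries $V_{e,i}=(\sigma_i^e)^2$ has rank $d_u$. If two systems with these control variances have the same trajectory distributions, then $M$ and $\tilde M$ agree up to the signs of their columns.*

**Proof.** Let $m_i$ and $\tilde m_i$ be the columns. By (2),
$$\sum_iV_{e,i}\,(m_im_i^\top-\tilde m_i\tilde m_i^\top)=0\qquad\text{for all }e.$$
The columns of $V$ are independent, so $\tilde m_i\tilde m_i^\top=m_im_i^\top$ and $\tilde m_i=\pm m_i$. ∎

If $|E|\ge d_u$ and the variances are drawn independently from densities, then $V$ has rank $d_u$ almost surely, because a maximal minor is a nonzero polynomial in its entries. So for the random designs that Rajendran et al. (2024) recommend, their conclusion holds almost surely for all systems simultaneously.

## 4 Related work

**LTI systems.** The problem, Assumption 1 and the identifiability claim are due to Rajendran et al. (2024). Subtracting a shifted copy of a matrix to expose low rank is the displacement idea of Kailath, Kung and Morf (1979), which grew out of fast filtering for time-invariant systems (Morf, Sidhu and Kailath, 1974). Identity (2) is an instance of it. Our contribution is to observe that this identity does nearly all the work in the theorem. Rahbar, Reilly and Manton (2004) identify column-wise coprime finite impulse response channels from changing input variances, working in the frequency domain.

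**ICA with changing variances.** Separating an instantaneous mixture through variance changes is classical in signal processing (Matsuoka, Ohya and Kawamoto, 1995; Pham and Cardoso, 2001) and in econometrics (Rigobon, 2003). There it suffices that no two sources have proportional variances, and Milunovich (2026) gives a short proof of this criterion. Step 2 is an easy special case of that theory, in which a spanning argument replaces whitening and diagonalization. Rank conditions like Assumption 1 also appear in Hyvärinen and Morioka (2016).

**Interventional and temporal models.** Squires et al. (2023) recover linear latent causal models from low-rank differences of pseudoinverted covariances. Lemma 1 applies their device to the matrices $K_e$. Wang et al. (2026) identify latent stochastic differential equations from two diffusion regimes. They observe the full state through a diffeomorphism, whereas (1) allows partial and noisy observations.

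## 5 Discussion

**Limitations.** Step 1 needs a deterministic initial state, as in the original setting. For a stationary process the difference in (2) vanishes. We do not treat process noise that is separate from the control, and we give no finite-sample guarantees.

**Comparison with the original proof.** Rajendran et al. (2024) unroll the dynamics, center the signals, and remove the noise by a cited deconvolution argument. For each $t$ they then compute densities by a change of variables, form log-odds, and differentiate twice. Here one subtraction handles the dynamics, the means and the noise. Equation (3) is the matrix counterpart of their log-odds identity, and linearity replaces the differentiation.

The shorter route also avoids two gaps in that argument. First, it assigns the noiseless output $y_t$ the covariance $S_t\Sigma_eS_t^\top$, whereas independent controls give $\sum_{k\le t}G_k\Sigma_eG_k^\top$. For $A=\tfrac12$, $B=C=\Sigma_e=1$ and $t=2$, these are $\tfrac94$ and $\tfrac54$. Second, it obtains a permutation and a scaling separately for each $t$, without showing that they agree. Stacking the Markov parameters gives a single $H$ from the start.

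**Conclusion.** For a system started from rest, one time shift turns multi-environment identification into a static linear problem. Environment variability then says that the control precision matrices span the diagonal matrices, and identifiability follows by linearity.

## Appendix A. Proofs

Theorem 1 does not depend on this appendix.

### A.1 Proof of Corollary 1

Let $O$ stack $C,CA,\dots,CA^{T_1-1}$ vertically, and let $R=[B,AB,\dots,A^{T_2-1}B]$. Define $\tilde O$ and $\tilde R$ in the same way from $(\tilde A,\tilde BH^{-1},\tilde C)$. By Theorem 1, this triple has Markov parameters $G_1,\dots,G_T$. Since $T_1+T_2\le T$,
$$OR=\tilde O\tilde R,\qquad OAR=\tilde O\tilde A\tilde R.$$

The first product is the Hankel matrix, so all four of $O,R,\tilde O,\tilde R$ have rank $d_x$. Both $R$ and $\tilde R$ have the row space of the Hankel matrix. Hence $\tilde R=PR$ for an invertible $P$, and cancelling $R$ gives $\tilde O=OP^{-1}$.

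The first blocks of these identities read $\tilde BH^{-1}=PB$ and $\tilde C=CP^{-1}$. Cancelling $O$ and $R$ in $OAR=OP^{-1}\tilde APR$ gives $\tilde A=PAP^{-1}$. The transfer function identity follows by substitution. ∎

### A.2 Proof of Lemma 1

By Assumption 2, $W=(M^\top M)^{-1}M^\top$. So $WM=I$ and $MW$ is symmetric. Put $X=W^\top\Sigma_e^{-1}W$. By (2),
$$K_eX=XK_e=MW,\qquad K_eXK_e=K_e,\qquad XK_eX=X.$$
These identities give the four conditions that define the pseudoinverse. Hence
$$K_e^+=X=\sum_j(\sigma_j^e)^{-2}w_jw_j^\top,\qquad\text{so}\qquad K_e^+-K_0^+=\sum_j\Delta_{e,j}\,w_jw_j^\top.$$
Multiply by $L_{i,e}$, sum over $e$, and use $L\Delta=I$. ∎

### A.3 Proof of Proposition 1

The two systems have the same noise, the same $A$, and $C=I_3$. They differ only in the control matrix:
$$A=\begin{bmatrix}0&0&0\\0&0&0\\0&1&0\end{bmatrix},\qquad
B=\begin{bmatrix}3&5&0\\4&0&5\\0&0&0\end{bmatrix},\qquad
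\tilde B=\begin{bmatrix}0&4&3\\5&-3&4\\0&0&0\end{bmatrix}.$$
Both are stable because $A^2=0$, and observable because $C=I_3$. Both are controllable, because the columns of each control matrix span the first two coordinate directions and $A$ maps the second direction to the third.

Take $\Sigma_e=\operatorname{diag}(a,b,a+b)$ with $(a,b)=(1,1),(1,2),(2,1),(2,2)$ for $e=0,1,2,3$. The nonzero rows of $\Delta$ are
$$\left(0,-\tfrac12,-\tfrac16\right),\qquad\left(-\tfrac12,0,-\tfrac16\right),\qquad\left(-\tfrac12,-\tfrac12,-\tfrac14\right).$$
Subtracting the first two from the third leaves $(0,0,\tfrac1{12})$, so Assumption 1 holds.

Direct multiplication gives
$$B\Sigma_eB^\top=\tilde B\Sigma_e\tilde B^\top=\begin{bmatrix}9a+25b&12a&0\\12a&41a+25b&0\\0&0&0\end{bmatrix}.$$
Thus the i.i.d. centered Gaussian sequences $(Bu_t^e)_t$ and $(\tilde Bu_t^e)_t$ have the same law, and so do the outputs.

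However, $G_1=B$ has four nonzero entries and $\tilde G_1=\tilde B$ has five. Likewise, $G_2=AB$ has two and $\tilde G_2=A\tilde B$ has three. All later Markov parameters vanish. So for every $T\ge1$, $\tilde G$ has more nonzero entries than $G$. Permutations and invertible diagonal scalings, of rows or of columns, preserve this number. ∎
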